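# Reverse Morse Bounds: Certified Betti Signatures on Growing Complexes

Claude

*Autonomous unpublished manuscript*

## Abstract

A confidence box for a function on a simplicial complex leaves two questions about its superlevel set: how many undecided vertices can affect the Betti numbers, and how long it takes to find out whether any do. For complexes of fixed dimension and the full vector of real Betti numbers, both answers are governed by the total Betti number. A reverse Morse inequality shows that if every allowed superlevel set has total Betti number at most $b$, then only $O(b)$ vertices matter. Whether the box determines the Betti numbers can be decided in time $2^{O(\sqrt b)}$ times a polynomial, where $b$ now refers to any one given allowed set. Under the exponential time hypothesis the square root is optimal, already for three-dimensional complexes that embed in $\mathbb R^4$, where the problem is coNP-complete. For every $b$, the problem is polynomial on complexes that have bounded degree, have dimension at most two, or embed in $\mathbb R^3$. For structural causal audits with bounded dimension and total Betti number, these results replace exponential enumeration by polynomial time. When the excess mass above the threshold is also bounded below, they identify the information needed to certify a signature, up to a logarithmic factor, on every complex and at every law.

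## 1 Introduction

The topology of a superlevel set can be known while the set itself is not. A confidence box may leave many vertices undecided although every way of deciding them gives the same Betti numbers. GeoRARE (Anonymous, 2026) builds a causal audit on this observation. It projects confidence boxes onto topological signatures and measures the difficulty of a cell by its signature radius, the distance to the nearest law with a different signature.

Growing complexes introduce two obstacles, both left open there. The projection and the radius are computed by enumerating all occupancy patterns, which confines the experiments to seven vertices. The information bounds match only at fixed geometry, and the lower bound concerns particular cones. The obstacles have a common source: a change of signature might require many vertices to cross the threshold together. Such a change could be hard to find, and it could be much easier to exclude statistically than its radius suggests.

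**Integrated contribution.** In fixed dimension, the total Betti number limits this collective behavior. Theorem 1 bounds the number of vertices that matter. Corollary 2 shows that every change of signature contains one involving $O(b+1)$ vertices, where $b$ is the total Betti number before the change. Theorem 3 decides whether a box determines the signature in time $2^{O(\sqrt b)}$ times a polynomial. Theorem 4 matches that exponent under the exponential time hypothesis, and the two theorems locate the dimension at which hardness begins. Proposition 5 and Theorem 6 give the computational and statistical consequences for the audit.

Statistical topology usually certifies individual features through stability (Fasy et al., 2014; Bendich et al., 2013). Digital topology has local criteria under which deleting any subset of a set of cells preserves topology or induces homology isomorphisms (Bertrand, 1995; Kong, 2018). These are the closest antecedents of the critical faces below. Constancy of Betti numbers is a weaker condition and is not local, because one vertex can destroy a class and create another. Finding an intermediate complex with prescribed homology is NP-hard already in $\mathbb R^3$ (Attali et al., 2015). Roos Hoefgeest & Slot (2026) prove hardness for the adversarial robustness of a given persistent feature. The question here is whether *all* intermediate induced complexes agree.

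Theorem 1 is a homological counterpart of the theorem that a Boolean function of bounded degree depends on boundedly many variables (Nisan & Szegedy, 1994). That theorem does not apply, since Betti numbers need not have bounded polynomial degree. The proof combines standard cancellation in filtered chain complexes (Mischaikow & Nanda, 2013; Fugacci & Kerber, 2019), a dimension count familiar from random complexes (Kahle, 2009), and a Newton-polygon argument. The count is made by the number of undecided vertices in a face, not by homological degree.

## 2 Structural signatures and the uncertainty in a box

Let $K$ be a simplicial complex on $M$ vertices, given as a list of its $|K|$ faces, and put $D=\dim K+1$. For a vertex set $X$, the *signature* $\Psi(X)$ is the vector of all real Betti numbers of the induced complex $K[X]$. Its *total Betti number* is $\|\Psi(X)\|_1$. Given a threshold $c\in(0,1)$, a function $u$ on the vertices has *pattern* $X(u)=\{v:u_v\ge c\}$ and signature $\Psi(u)=\Psi(X(u))$.

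A box $\prod_v[\underline u_v,\overline u_v]$ has sure and undecided vertices

$$L=\{v:\underline u_v\ge c\},\qquad W=\{v:\underline u_v<c\le\overline u_v\}.$$

Its patterns are the sets $L\cup T$ with $T\subseteq W$. The box $(L,W)$ is *resolved* if they all have the same signature. Write $b^*$ for their largest total Betti number.

For a nonempty face $\sigma\subseteq W$, let $\mu(\sigma)$ be the sum of the reduced Betti numbers of its link in the sure vertices, $\{\tau\subseteq L:\tau\cup\sigma\in K\}$. The link $\{\varnothing\}$ contributes one. Call $\sigma$ *critical* if $\mu(\sigma)>0$, and define

$$\mathfrak m=\|\Psi(L)\|_1+\sum_\sigma\mu(\sigma). \tag{1}$$

The critical faces and $\mathfrak m$ are computable in polynomial time.

Two radii are used:

$$\rho_\square(u)=\min_B\max_{v\in B}|u_v-c|,\qquad \rho_H(u)=\min_B\max_{v\in B}|\sqrt{u_v}-\sqrt c|. \tag{2}$$

Both minima range over sets $B$ with $\Psi(X(u)\triangle B)\ne\Psi(u)$. For a probability law $u$, the GeoRARE radius $\rho_\Psi(u)$ is the sup-norm distance to the *laws* with another signature. The radius $\rho_\square\le\rho_\Psi$ omits the normalization constraint, which Section 4.1 restores.

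## 3 A tractability theorem with a matching hardness result

**Theorem 1 (Reverse Morse inequality).** *For every complex and every box,*

$$b^*\le\mathfrak m\le A_D\,b^*,\qquad A_D=3\cdot5^{D(2D+1)}. \tag{3}$$

*If $R$ is the union of the critical faces, then $\Psi(L\cup T)$ depends only on $T\cap R$, and $|R|\le DA_Db^*$.*

The first inequality is the usual Morse bound: homology must come from critical faces. The second says that critical faces cannot cancel in every pattern at once. It involves no restriction on the number of vertices or their degrees. In particular, $\mathfrak m$ approximates the worst-case total Betti number within a factor depending only on dimension.

**Corollary 2 (Sparse witnesses).** *Suppose $\Psi(X)\ne\Psi(X')$, and let $b=\|\Psi(X)\|_1$. There is $B\subseteq X\triangle X'$ with $\Psi(X\triangle B)\ne\Psi(X)$ and*

$$|B|\le h_D(b):=2^{D+1}DA_D(b+1). \tag{4}$$

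Linear growth in $b$ is necessary (Section 5). Enumeration over the relevant vertices therefore suggests a cost of $2^{O(b)}$. The actual cost is smaller.

**Theorem 3 (Certification without full enumeration).** *Given $K$, a box, and one of its patterns, with total Betti number $b$, one can decide whether the box is resolved:*

1. *in time $2^{D\sqrt{A_Db}}\,|K|^{O(1)}$;*
2. *in time $2^{\Delta}|K|^{O(1)}$, if every undecided vertex has at most $\Delta$ undecided neighbors;*
3. *in time $|K|^{O(1)}$, if $\dim K\le2$ or $K$ embeds topologically in $\mathbb R^3$.*

*Part 2 also holds for the constancy of any single Betti number. The radii in (2) require a sort and at most $M$ such decisions, with $b=\|\Psi(u)\|_1$ and $\Delta$ the maximum degree.*

Thus fixed dimension and $b=O(\log^2|K|)$ suffice for polynomial time. Regularly triangulated grids of any fixed dimension are tractable for every $b$. Appendix B.3 extends part 1 to persistence barcodes at a fixed number of thresholds.

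**Theorem 4 (An unavoidable square-root cost).** *Deciding whether a box is resolved is coNP-complete for three-dimensional complexes that embed topologically in $\mathbb R^4$. Under the exponential time hypothesis, no algorithm decides it on this class in time $2^{o(\sqrt b)}|K|^{O(1)}$.*

Unless $\mathrm P=\mathrm{NP}$, neither dimension in part 3 of Theorem 3 can be raised. Proofs appear in Appendices A–C.

## 4 Two consequences for structural audits

### 4.1 Exact bands and the normalized radius

In GeoRARE, each of $n$ independent units falls in a treatment–context cell $(a,z)$ with probability $\pi_{az}$, and its outcome then has law $u_{az}$. The rarity profile is a weighted sum of the distances $\|\Psi(u_{az})-\Psi(u_{a'z})\|^2$. Its bands and signed-contrast bounds are computed from the sets of signatures that remain feasible in each cell.

**Proposition 5 (Projection under normalization).** *For rational inputs, up to factors polynomial in the input size:*

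1. *the set of signatures of the probability laws in a box can be listed in time $2^{DA_Db^*}$;*
2. *$\rho_\Psi(u)$ can be computed exactly in time $M^{h_D(b)}$, where $b=\|\Psi(u)\|_1$.*

*Moreover, $\rho_\Psi(u)=\rho_\square(u)$ if at least $h_D(b)$ vertices have mass farther than $\rho_\square(u)$ from both $0$ and $c$.*

Part 1 covers unresolved cells, so it also serves profile statements certified before all signatures are known.

### 4.2 Information limits at every law

Fix one of $C$ cells, with probability $\pi$ and law $u$. A procedure returns a signature for this cell or abstains. It is *honest at level $\alpha$* if it returns a wrong signature with probability at most $\alpha$ under every model. Put $b=\|\Psi(u)\|_1$ and $\ell=\log(2MC/\alpha)$, and let $E=\sum_v(u_v-c)_+$ be the excess mass.

**Theorem 6 (Information and computation on growing complexes).**

1. *One procedure is honest at level $\alpha$ jointly for all cells and has the following property. If $n\pi\rho_H(u)^2>8\ell$, then with probability at least $1-\alpha-e^{-n\pi/8}$ it returns $\Psi(u)$, using one decision within the time bounds of Theorem 3.*
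2. *If $n\pi\ge1$ and $E>0$, every procedure honest at level $\alpha$ returns $\Psi(u)$ with probability at most*
$$\alpha+\frac{10}{E}\sqrt{h_D(b)\,n\pi\rho_H(u)^2}. \tag{5}$$
3. *Take one cell and fix a positive integer $a$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time procedure on the complexes of Theorem 4 is honest at level $1/4$ and returns $\Psi(u)$ with probability at least $3/4$ whenever $n\rho_H(u)^2\ge|K|^a$.*

For bounded $D$, $b$ and $1/E$, the quantity $n\pi\rho_H^2$ is therefore the information scale up to the factor $\ell$, and it is attained in polynomial time. The square roots in $\rho_H$ account for the small variances of small vertex masses. When $b$ is unrestricted, part 3 shows that even a polynomial surplus of information need not yield an efficient certificate. Proofs appear in Appendix D.

## 5 Exact examples

**Parallel handles.** Take $m$ triangle boundaries sharing one vertex, and a further vertex $p$. These vertices form $L$. For each $i$, cone the $i$th triangle from a new vertex $w_i$ and join $w_i$ to $p$. With $W=\{w_1,\dots,w_m\}$,

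$$\Psi(L\cup T)=(1,m-1,0)\quad(T\ne\varnothing),\qquad \Psi(L)=(2,m,0).$$

The only witness between $L\cup W$ and $L$ has $m=b$ vertices, so (4) has the right order. The example also shows why the full Betti vector is needed: the value $\beta_0=1$ alone does not bound the size of a witness.

The factor $b$ in (5) is also necessary. Use one cell, set $c=1/(2M)$, give each $w_i$ mass $c+\varepsilon$, and spread the remainder equally over $L$. For small $\varepsilon$, $E=1/2$ and $\rho_H=\sqrt{c+\varepsilon}-\sqrt c$. It suffices to certify that $L$ is occupied and that $W$ has total mass at least $mc$. Testing each inequality at level $\alpha$ is honest, since a wrong answer requires accepting a false one. The square-root margin of the last inequality is $\sqrt m\,\rho_H$. By (10) below, $n\rho_H^2=O(1/b)$ suffices at fixed error levels as $\varepsilon\to0$.

**A full simplex.** If $K$ is a simplex and all $D$ vertices are undecided, then $\mathfrak m=2^D-1$ and $b^*=1$. The constant in (3) must grow at least exponentially in $D$.

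## 6 Discussion and conclusion

In fixed dimension, the total Betti number bounds the number of vertices that matter, the size of a smallest structural change, and the exponential part of the cost of certification. The last bound has a sharp square-root exponent under the exponential time hypothesis.

The constant $A_D$ is large, and its optimal order in $D$ remains open. The search in Appendix B.1 uses it only for early termination, and otherwise costs what the observed critical faces require. The $2^{O(\sqrt b)}$ bound concerns boxes. With the normalization constraint, the general bound proved here is $M^{O(b+1)}$. Theorem 6 leaves a logarithmic gap and concerns complete resolution of a signature. No experiments are reported.

## References

Anonymous. GeoRARE: Certified rarity profiles for structural causal effects. Manuscript under double-blind review, 2026.

D. Attali, U. Bauer, O. Devillers, M. Glisse, and A. Lieutier. Homological reconstruction and simplification in $\mathbb R^3$. *Computational Geometry*, 48:606–621, 2015.

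P. Bendich, H. Edelsbrunner, D. Morozov, and A. Patel. Homology and robustness of level and interlevel sets. *Homology, Homotopy and Applications*, 15:51–72, 2013.

G. Bertrand. On P-simple points. *Comptes Rendus de l'Académie des Sciences, Série I*, 321:1077–1084, 1995.

M. Brown. A proof of the generalized Schoenflies theorem. *Bulletin of the AMS*, 66:74–76, 1960.

B. T. Fasy, F. Lecci, A. Rinaldo, L. Wasserman, S. Balakrishnan, and A. Singh. Confidence sets for persistence diagrams. *Annals of Statistics*, 42:2301–2339, 2014.

U. Fugacci and M. Kerber. Chunk reduction for multi-parameter persistent homology. In *Symposium on Computational Geometry*, 2019.

R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63:512–530, 2001.

M. Kahle. Topology of random clique complexes. *Discrete Mathematics*, 309:1658–1671, 2009.

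T. Y. Kong. Hereditarily homology-simple sets and homology critical kernels of binary images on sets of convex polytopes. Manuscript, 2018.

K. Mischaikow and V. Nanda. Morse theory for filtrations and efficient computation of persistent homology. *Discrete & Computational Geometry*, 50:330–353, 2013.

N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4:301–313, 1994.

P. Roos Hoefgeest and L. Slot. Robustness of persistent topological features and minimum homological cuts. arXiv:2602.23154, 2026.

## Guide to the appendices

Appendix A proves the structural results, Appendix B gives the algorithms, and Appendix C gives the reduction. Appendix D treats normalization and sampling. Homology is computed over $\mathbb Q$, which gives the same Betti numbers as $\mathbb R$.

## A Proof of Theorem 1 and Corollary 2

### A.1 Labelled complexes and cancellation

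A *labelled complex* on $W$ is a finite-dimensional chain complex $F$ with a homogeneous basis and labels $\lambda(e)\subseteq W$ of size at most $D$. The boundary $\partial e$ may involve only basis elements whose labels lie in $\lambda(e)$.

Let $F(T)$ be the subcomplex spanned by elements with labels in $T$. Let $F^\sigma$ be the subquotient spanned by elements with label exactly $\sigma$, whose differential discards smaller labels. Write $\beta(\cdot)$ for the total dimension of homology.

Label each face $\tau$ of $K[L\cup W]$ by $\tau\cap W$. Then $F(T)$ is the chain complex of $K[L\cup T]$, and $F^\varnothing$ is that of $K[L]$. For a nonempty face $\sigma\subseteq W$, $F^\sigma$ is the shifted augmented chain complex of its link in $L$. Hence $\mathfrak m=\sum_\sigma\beta(F^\sigma)$. The arguments of A.1, A.2 and B.1 apply to any labelled complex.

**Lemma 7 (Minimal model).** *There is a labelled complex, with the same homology as $F(T)$ for every $T$, that has exactly $\beta(F^\sigma)$ basis elements of label $\sigma$ and whose differential strictly decreases labels.*

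*Proof.* Suppose $f$ occurs in $\partial e$ and $\lambda(f)=\lambda(e)=\sigma$. Take the quotient by the acyclic subcomplex spanned by $e$ and $\partial e$. The elements other than $e,f$ form a basis of the quotient. There $f$ equals a combination of elements with labels in $\sigma$, so the quotient is a labelled complex.

If $T\supseteq\sigma$, then $F(T)$ is divided by an acyclic subcomplex. Otherwise $F(T)$ contains neither $e$ nor $f$ and is unchanged. Similarly, $F^\sigma$ is divided by an acyclic subcomplex. The other subquotients are unchanged, because only boundary coefficients from labels containing $\sigma$ to labels contained in $\sigma$ are altered.

Repeat until no such pair remains. Every subquotient then has zero differential and its original homology. □

### A.2 A dominant label size

Replace $F$ by its minimal model. It has $\mathfrak m$ basis elements, so $b^*\le\mathfrak m$. All labels lie in $R$, so $F(T)=F(T\cap R)$. Also $|R|\le D\mathfrak m$. It remains to prove the second inequality in (3), and we may assume $\mathfrak m>0$.

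Let $m_j(T)$ count the basis elements of $F(T)$ whose labels have size $j$, and put $m_j=m_j(W)$. Fix $j$. The differential maps the elements of label size at most $j$ into the span of those of size less than $j$. Each remaining element adds at most one to its rank. Thus the rank on $F(T)$ is at most $\sum_{l\ne j}m_l(T)$, and

$$\beta(F(T))=\sum_lm_l(T)-2\operatorname{rank}\partial|_{F(T)}\ \ge\ m_j(T)-\sum_{l\ne j}m_l(T).$$

Include each vertex in $T$ independently with probability $p$. Taking expectations gives

$$b^*\ge m_jp^j-\sum_{l\ne j}m_lp^l\qquad(0<p\le1,\ 0\le j\le D). \tag{6}$$

For $i=0,\dots,D+1$, let $p_i=25^{-i}$ and let $j_i$ be the largest index maximizing $m_jp_i^j$. These $D+2$ indices are nonincreasing and lie in $\{0,\dots,D\}$. Hence $j_i=j_{i+1}=j$ for some $i\le D$.

Set $p=p_i/5=5p_{i+1}$. Comparing at $p_i$ when $l>j$, and at $p_{i+1}$ when $l<j$, gives

$$m_lp^l\le5^{-|l-j|}m_jp^j.$$

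The terms with $l\ne j$ therefore sum to at most $m_jp^j/2$. By (6),

$$b^*\ge\tfrac12m_jp^j\ge\tfrac13\sum_lm_lp^l\ge\tfrac13p^D\mathfrak m.$$

Since $p\ge5^{-(2D+1)}$, Theorem 1 follows. □

### A.3 Minimal witnesses

For a labelled complex on $Q$ and any $T_0\subseteq Q$,

$$\beta(F(T_0))\le\beta(F^Q)+\sum_{T\ne T_0}\beta(F(T)). \tag{7}$$

This is an equality for $Q=\varnothing$. Otherwise choose $v\in Q$. The quotients $G(T)=F(T\cup v)/F(T)$ form a labelled complex on $Q\setminus v$ with top subquotient $F^Q$. By the long exact sequence, each of $\beta(F(T))$, $\beta(F(T\cup v))$ and $\beta(G(T))$ is at most the sum of the other two. In particular,

$$\beta(F(T_0))\le\beta(F(T_0\triangle v))+\beta(G(T_0\setminus v)).$$

Apply induction to the last term, and bound every other $\beta(G(T))$ by $\beta(F(T))+\beta(F(T\cup v))$. This proves (7).

Now choose an inclusion-minimal $B\subseteq X\triangle X'$ such that $X_0=X\triangle B$ has a different signature from $X$. If $|B|\le D$, there is nothing to prove. Otherwise choose $Q\subseteq B$ of size $D+1$.

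In the box $(X_0\setminus Q,Q)$, every pattern other than $X_0$ has signature $\Psi(X)$, by minimality. Since $Q$ is not a face, $F^Q=0$. Thus (7) gives $\|\Psi(X_0)\|_1\le2^{D+1}b$.

The box $(X\setminus B,B)$ consequently has $b^*\le2^{D+1}b$. Its signature depends on every vertex of $B$, because changing any one of them at $X_0$ changes the signature. Theorem 1 gives $|B|\le2^{D+1}DA_Db$, proving Corollary 2. □

## B Proof of Theorem 3

### B.1 Two extreme patterns suffice

Form the *critical graph* on $W$ by joining vertices that lie in a common critical face. Write $N(w)$ for the neighbors of $w$ and $\beta_j(T)$ for the $j$th Betti number of $F(T)$.

**Lemma 8 (Monotone increments).** *If $T\subseteq T'\subseteq W\setminus w$ and $T\cap N(w)=T'\cap N(w)$, then for every $j$,*

$$\beta_j(T\cup w)-\beta_j(T)\le\beta_j(T'\cup w)-\beta_j(T').$$

*Proof.* In the minimal model,

$$\beta_j(T)=\dim F_j(T)-\dim\partial F_j(T)-\dim\partial F_{j+1}(T).$$

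A label containing $w$ lies in $N(w)\cup w$. Adding $w$ therefore adds the same basis elements to $F(T)$ and to $F(T')$, and the first term increases equally. Adjoining the same vectors to a larger subspace increases its dimension by no more. This applies to both subtracted terms. □

Order $W$ as $w_1,w_2,\dots$ by repeatedly removing a vertex of minimum degree in the critical graph and placing it last. Let $\delta$ be the largest degree at removal. Split the predecessors of $w_i$ into its neighbors $N_i$ and its nonneighbors $Q_i$, so that $|N_i|\le\delta$.

The function $\beta_j$ is constant exactly when adding $w_i$ to any set of its predecessors leaves it unchanged, for every $i$. By Lemma 8, the increment at such a set $T$ lies between the increments at $T\cap N_i$ and at $(T\cap N_i)\cup Q_i$. It is therefore necessary and sufficient that the increments vanish at $Y$ and at $Y\cup Q_i$, for all $i$ and all $Y\subseteq N_i$. This requires at most $|W|2^{\delta+1}$ comparisons, each by polynomial-time linear algebra.

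The critical graph is a subgraph of the 1-skeleton, so $\delta\le\Delta$. This proves part 2.

For part 1, first compute $\mathfrak m$. A resolved box has $b^*=b$. If $\mathfrak m>A_Db$, Theorem 1 therefore shows that the box is unresolved. Otherwise the critical graph has at most $\binom D2A_Db$ edges. It contains a subgraph of minimum degree $\delta$, which has at least $\delta(\delta+1)/2$ edges. Hence $\delta\le D\sqrt{A_Db}$.

To compute a radius in (2), sort the vertices by the corresponding distance to the threshold, and let $W_i$ consist of the first $i$. The radius is the distance of the $i$th vertex for the first $i$ at which $(X(u)\setminus W_i,W_i)$ is unresolved.

### B.2 Low dimensions

Under either hypothesis of part 3, $\dim K\le3$ and subcomplexes have no homology above degree two. For embedded complexes this follows from Alexander duality. It suffices to test the constancy of $\chi$, $\beta_0$ and $\beta_2$.

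*Euler characteristic.* We have $\chi(K[L\cup T])=\sum_{\sigma\subseteq T}\chi(F^\sigma)$. By Möbius inversion, this is constant exactly when $\chi(F^\sigma)=0$ for all nonempty faces $\sigma\subseteq W$.

*Components.* If some $w\in W$ has no neighbor in $L$, adding it to $L$ changes $\beta_0$. Otherwise $\beta_0$ is nonincreasing in $T$, and it suffices to compare $T=\varnothing$ with $T=W$.

*Cavities.* Let $\Lambda$ be the link of $w$ in $K[X\cup w]$, where $w\notin X$. The sequence of the pair gives

$$0\to H_2(\Lambda)\to H_2(K[X])\to H_2(K[X\cup w])\to H_1(\Lambda).$$

Compute the link of each $w\in W$ in $K[L\cup W]$. If all these links have $H_2=0$, so do their subcomplexes, since links have dimension at most two. Then $\beta_2$ is nondecreasing in $T$, and again it suffices to compare the endpoints. This case always holds when $\dim K\le2$.

Suppose instead that one of these links has $H_2(\Lambda)\ne0$. Regard the cone $w*\Lambda$ as a subset of $S^3$. By Alexander duality, $S^3\setminus\Lambda$ is disconnected and $S^3\setminus(w*\Lambda)$ is connected. The set $(w*\Lambda)\setminus\Lambda$ is also connected, so it is a component of $S^3\setminus\Lambda$ and is open in $S^3$. The local homology of the cone at $w$ is thus that of $\mathbb R^3$, which gives $H_1(\Lambda)=0$. The sequence now shows that deleting $w$ from $L\cup W$ increases $\beta_2$, so the box is unresolved. □

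### B.3 Several thresholds

Fix $c_1<\dots<c_q$, and let $b$ be the sum of the total Betti numbers of one function in the box at these thresholds. Whether all functions in the box have the same barcode on these thresholds can be decided in time $2^{O(\sqrt b)}|K|^{O(1)}$ for fixed $D,q$.

Introduce a variable $(v,i)$ whenever $\underline u_v<c_i\le\overline u_v$. At level $i$, label a face $\tau$ of $K[\{\overline u\ge c_i\}]$ by the variables $(v,i')$ with $v\in\tau$ and $i'\le i$. Sets of variables then produce exactly the filtrations allowed by the box.

Each level, and the mapping cone of each inclusion between levels, is a labelled complex with labels of size at most $qD$. At the given function its total homology is at most $b$. By the long exact sequence, the Betti numbers of the levels and cones determine, and are determined by, the barcode. Apply B.1 to each of these complexes.

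## C Proof of Theorem 4

Two patterns with different signatures show that a box is unresolved, so the problem is in coNP.

The reduction is from Vertex Cover. Let $G$ have vertex set $W=\{1,\dots,s\}$ and edges numbered $1,\dots,t$, with $t\ge2$, and let $0\le k<s$. Deciding whether $G$ has a cover of size at most $k$ is NP-complete. Under the exponential time hypothesis it cannot be done in time $2^{o(s+t)}$ (Impagliazzo et al., 2001). Let $e(T)$ count the edges meeting $T$, and put

$$\phi(T)=\mathbf 1\{e(T)=t,\ |T|\le k\}.$$

We construct, in polynomial time, a complex on $L\cup W$ with

$$\Psi(L\cup T)=(1,\ b_1-\phi(T),\ b_2-\phi(T),\ 0),\qquad b_1,b_2=O((s+t)^2). \tag{8}$$

Since $\phi(\varnothing)=0$, the box is resolved exactly when no such cover exists. Both assertions follow.

### C.1 A corank identity

Consider nonnegative integer matrices in which each column is either permanent or owned by one vertex of $W$. The *corank at $T$* is the number of rows minus the rank of the columns that are permanent or owned by a vertex of $T$. Coranks add under block sums.

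Choose a prime $p$ with $\max(s,t)<p\le2\max(s,t)$. For $0\le i<p$, let $\gamma_l(i)$ be $(1,i,\dots,i^{l-1})$ with entries reduced to $\{0,\dots,p-1\}$. Any at most $l$ of these vectors are independent modulo $p$, and hence over $\mathbb Q$. Use three kinds of blocks.

- For $Q\subseteq W$, the block $\mathsf A_l(Q)$ has a column $\gamma_l(w)$ owned by each $w\in Q$. Its corank is $(l-|T\cap Q|)_+$.
- The block $\mathsf B_l$ has two copies of $\gamma_l(j)$ for each edge $j$, owned by its two endpoints. Its corank is $(l-e(T))_+$.
- The block $\mathsf C$ is $\mathsf B_t\oplus\mathsf A_{k+1}(W)$ with the additional permanent column $(\gamma_t(0),\gamma_{k+1}(0))$.

The permanent column lies in the span of the other available columns exactly when $e(T)=t$ and $|T|>k$. The corank of $\mathsf C$ is therefore

$$t-e(T)+(k+1-|T|)_+-1+\mathbf 1\{e(T)=t,\ |T|>k\},$$

which equals

$$(t-1-e(T))_++(k+1-|T|)_+-\phi(T).$$

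Take the sum of all $\mathsf B_l$ with $1\le l\le t$ and all $\mathsf A_l(W)$ with $1\le l\le s$, but replace $\mathsf B_{t-1}\oplus\mathsf A_{k+1}(W)$ by $\mathsf C$. The resulting corank is

$$\binom{t-e(T)+1}2+\binom{s-|T|+1}2-\phi(T).$$

Write $z_Q=\mathbf 1\{T\cap Q=\varnothing\}$, and let $P$ range over sets of one or two vertices. For every $Q$,

$$\sum_{l=1}^{|Q|}(l-|T\cap Q|)_+=\binom{|Q\setminus T|+1}2=\sum_{P\subseteq Q}z_P.$$

The second binomial coefficient in the corank is thus $\sum_Pz_P$. The first is a sum of terms $z_Q$, one for each pair of edges $j\le j'$, where $Q$ is their set of endpoints. Since $z_Q=(1-|T\cap Q|)_+$, adding the blocks $\mathsf A_l(Q)$ for $2\le l\le|Q|\le4$ replaces that term by $\sum_{P\subseteq Q}z_P$. The final matrix has

$$\operatorname{cork}(T)=\sum_Pa_Pz_P-\phi(T), \tag{9}$$

with integers $a_P\ge1$. Its numbers of rows and columns, and $\sum_Pa_P$, are $O((s+t)^2)$. Let $g$ be its number of rows and $\kappa_w\ge1$ the number of columns owned by $w$.

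### C.2 The complex

*The matrix piece.* Let $\Gamma$ be a plane graph consisting of $g$ triangle boundaries and one pendant edge at a common vertex. Triangulate $\Gamma\times[0,H]\subset\mathbb R^3$ with vertices at integer heights. Its first homology is $\mathbb Q^g$.

For each column, take a closed walk from the common vertex that traverses the triangles as often as its entries prescribe. Lift the walk, rising one unit after each step, and close it by descending above the tip of the pendant edge. This is a simple cycle representing the column. Give different columns disjoint height ranges, with the columns of each owner consecutive. A polynomial $H$ suffices. Choose a vertex $o$ on none of the cycles.

Cone all cycles owned by $w$ from the single vertex $w$, and cone the permanent cycle from a sure vertex. Call the result $K_0$. Up to homotopy, coning $\kappa_w$ disjoint cycles attaches $\kappa_w$ discs and $\kappa_w-1$ arcs. At pattern $T$, this piece is therefore connected, with

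$$\beta_1=\operatorname{cork}(T)+\sum_{w\in T}(\kappa_w-1),\qquad \beta_2=\operatorname{cork}(T)+1-g+\sum_{w\in T}\kappa_w.$$

*Cancelling the terms $z_P$.* Let $Y_P$ be the disjoint union of $a_P$ triangle boundaries and one point, all new. Let $\overline P$ be the simplex on $P$, and form the join

$$K_P=(\overline P\sqcup\{o\})*Y_P.$$

At pattern $T$, this is a cone if $T\cap P=\varnothing$. Otherwise it is homotopy equivalent to the suspension of $Y_P$. It is connected, with $\beta_1=\beta_2=a_P(1-z_P)$.

*Cancelling the linear terms.* Let $Y'_w$ be a wedge at $o$ of $\kappa_w+s$ triangle boundaries and $\kappa_w$ tetrahedron boundaries, with all other vertices new. Put $K'_w=w*Y'_w$. At pattern $T$ it is contractible if $w\in T$. Otherwise it is connected, with $\beta_1=\kappa_w+s$ and $\beta_2=\kappa_w$.

Let $K$ be the union of all pieces, and let $L$ consist of its vertices outside $W$. It has dimension three and polynomial size. No piece has homology in degree three, and different pieces share only vertices of $W\cup\{o\}$.

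Gluing two connected complexes along $j\ge1$ points adds their positive-degree Betti numbers and adds a further $j-1$ to $\beta_1$. Every piece contains $o$. Each $w$ lies in $s$ sets $P$ and in $K'_w$, so the gluings contribute $(s+1)|T|$.

The coefficient of $\mathbf 1\{w\in T\}$ in $\beta_1$, apart from the terms involving $z_P$ and $\phi$, is now

$$(\kappa_w-1)+(s+1)-(\kappa_w+s)=0.$$

In $\beta_2$ it is $\kappa_w-\kappa_w=0$. By (9), the terms $a_Pz_P$ cancel in both degrees. This proves (8).

### C.3 The embedding

Each piece embeds in a convex 4-polytope with its shared vertices on the boundary.

For $K_0$, place $\Gamma\times[0,H]$ in $\mathbb R^3\times\{0\}$. Place each apex in $\mathbb R^3\times\{1\}$, within the height range of its cycles. Different cones occupy disjoint height ranges, and the piece lies in a rectangular box between the two hyperplanes.

For $K_P$, regard a 4-simplex as the join of an edge and a triangle. Place $\overline P\sqcup\{o\}$ in the edge and $Y_P$ in the triangle. For $K'_w$, place $Y'_w$ in a facet of a 4-simplex and $w$ at the opposite vertex.

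Place these polytopes disjointly in $\mathbb R^4$. Join the copies of each shared vertex by a polygonal tree running otherwise outside the polytopes. The complement is connected, and general position makes the trees disjoint. A polygonal tree is cellular, that is, a nested intersection of 4-ball neighborhoods. Collapsing finitely many disjoint cellular sets to points gives a space homeomorphic to $\mathbb R^4$ (Brown, 1960). The image of the pieces is a copy of $K$. □

## D Proof of Proposition 5 and Theorem 6

### D.1 Normalization

We may take all boxes inside $[0,1]^M$. For part 1, enumerate the subsets of $R$. For each, restrict the intervals of the vertices in $R$ to the prescribed sides of $c$. A law with that trace on $R$ exists exactly when the sum of all the intervals contains $1$. Theorem 1 shows that the trace determines the signature.

For part 2, we first show that the sets $T\subseteq W$ realized by laws in a box are closed under subsets or closed under supersets. Let $I_T$ be the interval of coordinate sums of points in the box with pattern $L\cup T$, and let $s_0=\min I_W$. Every $I_T$ has $s_0$ in its closure.

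- If $s_0>1$, then $1\in I_T$ exactly when $\min I_T\le1$. This passes to subsets.
- If $s_0\le1$, then $1\in I_T$ exactly when $I_T$ meets $[1,\infty)$. This passes to supersets.

Apply this to the sup-norm box of any radius $\rho>\rho_\Psi(u)$ about $u$. Let $X_*$ be $L$ in the first case and $L\cup W$ in the second. It is a superlevel set of $u$ and is realized by a law in the box.

If $\Psi(X_*)=\Psi(u)$, apply Corollary 2 to $X_*$ and a realized pattern with another signature. The resulting witness is realized, by the closure property. If $\Psi(X_*)\ne\Psi(u)$, use $X_*$ itself. In either case, a pattern with another signature lies within $h_D(b)$ vertices of a superlevel set of $u$ and is realized within distance $\rho$.

There are at most $M+1$ superlevel sets. Enumerate the patterns within $h_D(b)$ of them. For each one that has another signature and is realized by some law, compute its distance from $u$ by linear programming. The least distance is $\rho_\Psi(u)$.

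For the last assertion, Corollary 2 gives a set $B$ attaining $\rho_\square(u)$ with $|B|\le h_D(b)$. Pair its vertices with distinct vertices farther than $\rho_\square(u)$ from $0$ and $c$. For small $\varepsilon$, a transfer of at most $\rho_\square(u)+\varepsilon$ within each pair changes membership exactly on $B$ and preserves total mass. □

### D.2 Sufficient information

For a binomial proportion $\hat x$ with mean $x$ and $N$ trials, Chernoff's bound and $\mathrm{kl}(y,x)\ge(\sqrt y-\sqrt x)^2$ give

$$\mathbb P\{|\sqrt{\hat x}-\sqrt x|>\eta\}\le2e^{-N\eta^2}. \tag{10}$$

In a cell with count $N>0$, use the intervals $\{x\ge0:|\sqrt x-\sqrt{\hat u_v}|\le\sqrt{\ell/N}\}$. Return the common signature if the box is resolved. Abstain otherwise, and in empty cells. By (10), conditionally on the counts, all $MC$ intervals cover with probability at least $1-\alpha$. This proves honesty.

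With probability at least $1-e^{-n\pi/8}$, $N\ge n\pi/2$. On both events, $X(u)$ is a pattern of the box and each undecided vertex satisfies

$$|\sqrt{u_v}-\sqrt c|\le2\sqrt{\ell/N}<\rho_H(u).$$

The box is then resolved, and all its patterns have total Betti number $b$. This proves part 1.

### D.3 Necessary information

Put $h=h_D(b)$. If $\sqrt h\,\rho_H(u)\ge E/10$, then (5) is at least one. Otherwise choose $\eta$ with $\sqrt h\,\rho_H(u)<\eta\le E/10$.

Corollary 2 gives a set $B$ attaining $\rho_H(u)$ with $|B|\le h$. For $v\in B$, choose $u'_v$ at or just below $c$ so that membership changes and $\sum_B(\sqrt{u'_v}-\sqrt{u_v})^2\le\eta^2$. By Cauchy–Schwarz,

$$\sum_B|u'_v-u_v|\le\eta(2+\eta)\le3\eta.$$

Let $\xi=\sum_B(u'_v-u_v)$, and let $E'$ be the excess mass outside $B$. Then $E'\ge E-3\eta\ge0.7E>|\xi|$. For $v\notin B$, set

$$u'_v=u_v-\xi(u_v-c)_+/E'.$$

This makes $u'$ a law with pattern $X(u)\triangle B$. Using $(\sqrt y-\sqrt x)^2\le(y-x)^2/x$ on the altered coordinates outside $B$,

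$$\sum_v(\sqrt{u'_v}-\sqrt{u_v})^2\le\eta^2+\xi^2/E'\le14\eta^2/E.$$

Replace $u$ by $u'$ in this cell only. Squared Hellinger distance is subadditive over independent units, so the two datasets have total variation at most $\sqrt{14n\pi\eta^2/E}$. Under $u'$, an honest procedure returns $\Psi(u)$ with probability at most $\alpha$. Letting $\eta$ decrease to $\sqrt h\,\rho_H(u)$, and using $E\le1$, proves (5).

### D.4 The computational gap

Take an instance $(K,L,W)$ from Appendix C and set $c=1/(2M)$. Let $u$ have mass $c$ on each vertex of $W$, with the remainder spread equally over $L$. Each vertex of $L$ has mass at least $1/M$. Draw $n=12M|K|^a$ observations from $u$, run the supposed procedure, and check whether it returns $\Psi(u)=\Psi(L\cup W)$.

If the box is resolved, every change of signature must remove a vertex of $L$. Hence

$$\rho_H(u)^2\ge(1-2^{-1/2})^2/M>1/(12M),$$

and the check succeeds with probability at least $3/4$.

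If the box is unresolved, laws with another signature lie arbitrarily close to $u$. Honesty at those laws, and continuity of the sampling distribution, bound the success probability by $1/4$.

The sampling can be simulated in polynomial time with negligible error. This gives a bounded-error polynomial-time algorithm for Vertex Cover, proving part 3. □
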